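# Second-Order Error Asymptotics of One-Way and Two-Way AWGN Channels under Expected Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest probability of error is determined up to a polynomial factor for a fixed number of messages, both for the one-way AWGN channel with active noisy feedback and for the two-way AWGN channel. The two links have independent noises, fixed positive signal-to-noise ratios $S_1,S_2$, and expected block (EXP) power constraints. With block length $n$ and $M$ messages (message pairs in the two-way case), this probability is
$$\exp\Big(-nE_M+2\sqrt{nE_M/\pi}+O(\ln n)\Big),\qquad E_M=\tfrac{M}{M-1}(S_1+S_2).$$
The square-root term arises because two terminals with different observations must both accept the decision. The converse is non-asymptotic, and the two-way result extends to unequal, exponentially small error probabilities in the two directions. When $M$ grows with $n$, the square-root term keeps its value to within $o(\sqrt n)$ as long as $M=o(\sqrt n)$. For every $M$ up to a sufficiently small exponential in $n$, the correction to $nE_M$ has order $\sqrt{n\ln(e+M/\sqrt n)}$.

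## I. Introduction

The error exponent of a communication problem is
$$E=\liminf_{n\to\infty}-\frac1n\ln \mathsf P_e^*,$$
where $\mathsf P_e^*$ is the least probability of error at block length $n$. It leaves a factor $e^{o(n)}$ unspecified. For a simplex code on the additive white Gaussian noise (AWGN) channel without feedback [3], that factor is only polynomial in $n$. With feedback, the behavior depends on which of two constraints is imposed on the inputs of terminal $i$:

- **Almost sure (AS):** $\sum_{k=1}^nX_{i,k}^2\le nP_i$ with probability one.
- **Expected block (EXP):** $\mathsf E\big[\sum_{k=1}^nX_{i,k}^2\big]\le nP_i$.

Under the EXP constraint, noiseless feedback makes the exponent infinite [4]. Kim, Lapidoth and Weissman [2] showed that it is finite when the feedback is noisy, and gave a scheme for two messages. Palacio-Baus and Devroye [1] extended that scheme to $M$ messages and to the two-way channel.

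These schemes separate the decision regions by *NACK bands*. An observation inside a band triggers a high-energy retransmission, which is affordable because it is rare. In [1] a band covers a fraction $t<1$ of the distance between two codewords, and the exponent is obtained by letting $t\to1$. At $t=1$ the scheme fails: each codeword lies on the boundary of its own acceptance region, so retransmissions are no longer rare.

This raises a question that the exponent cannot answer. *What does it cost to use NACK bands of full width, and must every code pay that cost?* We show that, for a fixed number of messages, the cost is a factor $\exp(2\sqrt{nE/\pi})$ in the probability of error, up to polynomial factors, and that no code avoids it.

The same analysis addresses the relation between $M$ and $n$. In [1, Sec. VII], counting the dimensions used by the EXP scheme gives $M\approx n/3$. For optimal codes we find two different limits. The exponent persists while $\ln M=o(n)$, but the correction to it stays of order $\sqrt n$ only while $M=O(\sqrt n)$.

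### A. Contributions

All results assume independent noises, fixed positive signal-to-noise ratios (SNRs), and the EXP constraint on both links.

1. Theorem 1 gives $\ln\mathsf P_e^*$ to within $O(\ln n)$ for the one-way channel with active noisy feedback and a fixed number of messages. Corollary 1 does the same for the two-way channel.
2. Theorem 2, proven in Section IV, lower bounds the total energy of any two-way code whose error probabilities are at most $e^{-5}$. It holds for every block length and all message set sizes.
3. Theorem 3, proven in Section V, meets that bound to within $O(M\ln n)$ when both error probabilities are exponentially small and $M\le n^{3/4}$.
4. Theorem 4, in Section VI, gives the order of the correction to the exponent for $2\le M\le e^{c_0n}$, where $c_0>0$ is a constant. It also gives the exact leading coefficient for $M=o(\sqrt n)$.

### B. Article outline

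Sections II and III give the models, earlier work and results for the one-way and two-way channels. Sections IV and V contain the converse and the coding scheme. Section VI treats growing message sets, Section VII evaluates the converse numerically, and Section VIII lists open problems.

**Notation.** Logarithms are natural unless indicated, $x_+=\max\{x,0\}$, and $\mathsf E[X;\mathcal G]=\mathsf E[X\mathbf 1_{\mathcal G}]$. The standard Gaussian density in any dimension is $\phi$, and $Z$ denotes a standard Gaussian variable. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the SNRs and on the parameter $\kappa$ of Theorem 3. In Theorem 1 and Corollary 1 they may also depend on $M$.

## II. Probability of error for the one-way AWGN channel at zero rate

### A. Definitions for the one-way AWGN channel

Link $i\in\{1,2\}$ runs from terminal $i$ to terminal $3-i$. We scale each link to unit noise variance, so that
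$$Y_{i,k}=X_{i,k}+N_{i,k},\qquad k=1,\dots,n,\tag{1}$$
with independent $N_{i,k}\sim\mathcal N(0,1)$. Outputs are indexed by link, so $Y_i$ is observed at terminal $3-i$. The EXP constraints become
$$\mathsf E\sum_{k=1}^nX_{i,k}^2\le nS_i,\qquad i=1,2,\tag{2}$$
where $S_i>0$ is the SNR of link $i$ and the expectation is over messages and noise. We put $S=S_1+S_2$.

In the one-way problem, terminal 1 has a message $W_1$ uniform on $\{1,\dots,M\}$, and link 2 carries feedback. A code consists of measurable maps that produce $X_{1,k}$ from $(W_1,Y_2^{k-1})$, $X_{2,k}$ from $Y_1^k$, and the decision $\hat W_1$ from $Y_1^n$. Our schemes compute $X_{2,k}$ from $Y_1^{k-1}$ only, so all results also hold under that convention. The infimum of $\mathsf P(\hat W_1\ne W_1)$ over codes satisfying (2) is $\mathsf P_e^*$.

### B. The one-way AWGN channel with noisy feedback: past work

For $M=2$, the exponent is at least $2S$ and at most $\sum_i(\sqrt{S_i+1}+\sqrt{S_i})^2$, by [2]. For general $M$, [1, Theorem 2] achieves
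$$E_M=\frac{M}{M-1}\,S.\tag{3}$$
Both analyses discard terms of order $o(n)$.

Linear active schemes asymptotically attain the Elias–Butman bound $nS$ on the output SNR [7], which for one bit corresponds to the exponent $S/2$. The AS constraint is studied in [5] and positive rates in [6]. Refined results under expected energy constraints are known for noiseless feedback [8], [9], and finite-length bounds for noisy stop feedback appear in [10]. We know of no earlier second-order result for the present problem.

### C. The one-way AWGN channel with noisy feedback: contributions

**Theorem 1.** *Fix $M\ge2$ and $S_1,S_2>0$. Under the EXP constraint on both links,*
$$-\ln\mathsf P_e^*=nE_M-2\sqrt{\frac{nE_M}{\pi}}+O(\ln n).\tag{4}$$

The result is easiest to interpret in terms of energy. Define
$$g(L)=L+2\sqrt{L/\pi}.\tag{5}$$
By (4), sending one bit with error probability $e^{-L}$ takes total energy $\frac12g(L)+O(\ln L)$. A single observer who tests two antipodal signals sequentially needs only $\frac12L+O(1)$ [11].

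In our scheme the difference has a simple source. Each terminal estimates the total amplitude sent on the two links, and both estimates must reach $\sqrt{L/2}$. They differ by a standard Gaussian variable that the terminals cannot influence. The amplitude must therefore overshoot by $\frac12\mathsf E|Z|=1/\sqrt{2\pi}$ on average, which costs energy $\sqrt{L/\pi}$ to leading order. Square-root terms of this kind are familiar in sequential analysis when two alternatives are equally hard to exclude [12], [13].

## III. Probability of error for the two-way AWGN channel

### A. Two-way channel model and definitions

Once each terminal subtracts its own signal, the two-way AWGN channel of [1] is again (1). Terminal $i$ now has a message $W_i$ uniform on $\{1,\dots,M_i\}$, and the two messages are independent. The inputs and decision of terminal 2 may depend on $W_2$, and terminal 1 forms $\hat W_2$ from $(W_1,Y_2^n)$. We write
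$$\mathsf P_{12}=\mathsf P(\hat W_1\ne W_1),\qquad \mathsf P_{21}=\mathsf P(\hat W_2\ne W_2).$$
The probability that at least one decision is wrong is $\mathsf P_e$, and its infimum under (2) is $\mathsf P_e^*$.

From now on, $M=M_1M_2$ counts the message pairs $m=(w_1,w_2)$, and $E_M$ is given by (3). The one-way problem is the case $M_2=1$. Put
$$\omega_1=1-\frac1{M_1},\qquad \omega_2=\frac1{M_1}\Big(1-\frac1{M_2}\Big),$$
so that $\omega_1+\omega_2=1-1/M$.

### B. Energy needed for a pair of error probabilities

**Theorem 2.** *Let $n,M_1,M_2\ge1$ and $L_1,L_2\ge5$. Every code that satisfies (2) and has $\mathsf P_{12}\le e^{-L_1}$ and $\mathsf P_{21}\le e^{-L_2}$ obeys*
$$nS\ \ge\ \omega_1\big(g(L_1)-2\big)+\omega_2\big(g(L_2)-2\big).\tag{6}$$

The terminals may be labeled in either order. The bound is strongest when $L_1\ge L_2$.

**Theorem 3.** *Fix $S_1,S_2,\kappa>0$. There is a constant $C$ for which the following holds for all sufficiently large $n$. Suppose that $M_1\ge2$, $M\le n^{3/4}$, $L_1\ge L_2\ge\kappa n$, and*
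$$nS\ \ge\ \omega_1g(L_1)+\omega_2g(L_2)+CM\ln n.\tag{7}$$
*Then some code satisfying (2) has $\mathsf P_{12}\le e^{-L_1}$ and $\mathsf P_{21}\le e^{-L_2}$. Neither terminal of this code ever uses energy above $Cn$.*

The last assertion shows that the exponentially large amplitudes of [1], [2] are not needed.

**Corollary 1.** *Fix $S_1,S_2>0$ and $M_1,M_2$ with $M=M_1M_2\ge2$. Then (4) holds for the two-way channel under the EXP constraints.*

To compare with [1], take a fixed $M_1=M_2\ge 2$ and exponents $E_{12}\ge E_{21}>0$. The linear terms of (6) and (7) give the boundary
$$E_{12}+\frac{E_{21}}{M_1}=\frac{M_1}{M_1-1}S.$$
The region of [1, Theorem 5] has $E_{12}+E_{21}$ on the left. The gain comes from confirming both messages with one signal.

## IV. Converse for the one-way and two-way channels: Proof of Theorem 2

An error goes unnoticed when each terminal sees a plausible execution of the code, but the two executions carry different messages. This observation underlies the converse in [2]. We use two executions driven by the *same* noise, and splice them in both possible ways. Averaging the two splices produces a hyperbolic cosine, which is the source of the square-root term.

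### A. Splicing two executions

Order the $2n$ channel uses as $(1,1),(2,1),(1,2),\dots,(2,n)$, and write vectors in $\mathbb R^{2n}$ as pairs $(x_1,x_2)$, with one part per link. Call a map of $\mathbb R^{2n}$ *causal* if it adds to each coordinate a measurable function of the earlier coordinates. Such a map is a bijection, and it preserves Lebesgue measure by Fubini's theorem.

Fix a code and $\lambda\in[0,1)$. This section needs only $\lambda=0$, while Section VI uses $\lambda>0$. Given a message pair $m$, the noise $z$ determines the input vector $x$, and the map $z\mapsto\nu=z+\lambda x$ is causal. We may therefore label executions by $(m,\nu)$.

Execution $(m,\nu)$ has input $x^m=x^m(\nu)$, noise $\nu-\lambda x^m$, and output $y^m=\nu+(1-\lambda)x^m$. Each coordinate of $x^m$ depends only on earlier coordinates of $\nu$. Given $m$, the label has density
$$p_m(\nu)=\phi(\nu-\lambda x^m).$$
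For $m=(w_1,w_2)$ and $m'=(w_1',w_2')$, put $\Delta=x^{m'}-x^m$ and
$$p_{mm'}(\nu)=\phi\big(y_1^{m'}-x_1^m,\ y_2^m-x_2^{m'}\big).$$

**Lemma 1.** *When the messages are $(w_1,w_2')$, the channel output equals $(y_1^{m'}(\nu),y_2^m(\nu))$ for a unique $\nu$, and this $\nu$ has density $p_{mm'}$. Terminal 1 then decides as in execution $(m,\nu)$, and terminal 2 as in execution $(m',\nu)$. Moreover,*
$$p_{mm'}\,p_{m'm}=p_m\,p_{m'}\,e^{-(1-\lambda)\|\Delta\|^2}.\tag{8}$$
*For $\lambda=0$,*
$$p_{mm'}(\nu)=\phi(\nu)\,e^{-\|\Delta\|^2/2-B},\qquad B=\langle\nu_1,\Delta_1\rangle-\langle\nu_2,\Delta_2\rangle.\tag{9}$$

*Proof.* The map $\nu\mapsto(y_1^{m'},y_2^m)$ is causal. At this output, terminal 1 holds $(w_1,y_2^m)$, so it sends $x_1^m$ and decides as in $(m,\nu)$. Terminal 2 holds $(w_2',y_1^{m'})$, so it sends $x_2^{m'}$ and decides as in $(m',\nu)$. The output density at this point is thus $p_{mm'}(\nu)$.

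With $z=\nu-\lambda x^m$, the arguments of $\phi$ in $p_{mm'}$ and $p_{m'm}$ are
$$\big(z_1+(1-\lambda)\Delta_1,\ z_2-\Delta_2\big)\quad\text{and}\quad\big(z_1-\Delta_1,\ z_2+(1-\lambda)\Delta_2\big).$$
The first gives (9). Their squared norms add up to $\|z\|^2+\|z-\lambda\Delta\|^2+2(1-\lambda)\|\Delta\|^2$, which gives (8). ∎

Identity (8) is a variant of the cut-and-paste property of two-party protocols [14].

### B. A sequential testing inequality

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be independent standard Gaussians, independent of a random variable $U$. Let $H_k$ be a function of $(U,Z_1,\dots,Z_{k-1})$, and put $B=\sum_kH_kZ_k$ and $\tau=\sum_kH_k^2$. Let $L\ge5$ and $\epsilon=e^{-L}$. If an event $\mathcal G$ satisfies*
$$\mathsf P(\mathcal G^c)\le2\epsilon,\qquad \mathsf E\big[e^{-\tau/2}\cosh B;\mathcal G\big]\le\epsilon,\tag{10}$$
*then $\frac12\mathsf E\tau\ge g(L)-2$.*

*Proof.* We may assume $\mathsf E\tau\le2g(L)$. The function $h=\ln\cosh$ is nonnegative and satisfies $|x|-\ln2\le h(x)\le|x|$ and $0\le h''\le1$. Define
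$$\psi(x,s)=\mathsf E\,h\big(x+\sqrt{(2L-s)_+}\,Z\big),\qquad \Psi=\psi(B,\tau).$$
For any real $a$ we have $a^2+(2L-s-a^2)_+\ge(2L-s)_+$. Convexity of $h$ then gives $\mathsf E\psi(x+aZ,s+a^2)\ge\psi(x,s)$. Applying this once for each $k$,
$$\mathsf E\Psi\ge\psi(0,0)\ge2\sqrt{L/\pi}-\ln2.\tag{11}$$
On the other hand, $h''\le1$ gives
$$\Psi\le h(B)+(L-\tau/2)_+\le|B|+L.\tag{12}$$

Let $R=\tau/2-h(B)-L$. By (10), $\mathsf E[e^{-R};\mathcal G]\le1$. Since $L-\tau/2\le-R$, the first inequality in (12) yields
$$\tau/2\ \ge\ L+\Psi+R-(-R)_+\ \ge\ L+\Psi+1-(1+e^{-1})e^{-R}.$$
The last step uses $R\ge1-e^{-R}$ and $(-R)_+\le e^{-R-1}$.

Now take expectations on $\mathcal G$. By (12), Cauchy–Schwarz and $\mathsf EB^2=\mathsf E\tau$,
$$\mathsf E[L+\Psi;\mathcal G^c]\le4\epsilon L+2\sqrt{\epsilon g(L)}.$$
Together with (11), this gives
$$\tfrac12\mathsf E\tau\ge g(L)-\ln2-e^{-1}-(4L+2)\epsilon-2\sqrt{\epsilon g(L)}.$$
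The subtracted terms sum to less than $1.7$ at $L=5$, and their sum decreases for $L\ge5$. ∎

### C. Averaging over message pairs

Take $\lambda=0$. Let $m,m'$ be uniform and $\nu$ standard Gaussian, all independent, and put $\tau=\|\Delta\|^2$. Given $\nu$, the vectors $x^m$ and $x^{m'}$ are independent and identically distributed. As in the Plotkin bound,
$$\tfrac12\mathsf E\tau\le\mathsf E\|x^m\|^2\le nS.\tag{13}$$

Suppose $\omega_1>0$ and condition on $w_1\ne w_1'$, an event of probability $\omega_1$. Each of $m$, $m'$ and $(w_1,w_2')$ remains uniform. Let $\mathcal G$ be the event that terminal 2 decides correctly in both $(m,\nu)$ and $(m',\nu)$. Then $\mathsf P(\mathcal G^c)\le2\mathsf P_{12}$.

On $\mathcal G$, the splice of Lemma 1 makes terminal 2 output $w_1'$ when $w_1$ was sent. By (9),
$$\mathsf E\big[e^{-\tau/2-B};\mathcal G\big]\le\mathsf P_{12}.$$
Exchanging $m$ and $m'$ preserves their joint law, $\mathcal G$ and $\tau$, and reverses the sign of $B$. Averaging the two inequalities gives (10) with $L=L_1$. Apply Lemma 2 with $U=(m,m')$, taking the $H_k$ to be the coordinates of $(\Delta_1,-\Delta_2)$. It shows that
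$$\tfrac12\mathsf E[\tau\mid w_1\ne w_1']\ge g(L_1)-2.$$

Next suppose $\omega_2>0$ and condition on $w_1=w_1'$, $w_2\ne w_2'$, an event of probability $\omega_2$. Let $\mathcal G$ now be the event that terminal 1 decides correctly in both executions. On $\mathcal G$, the splice makes it output $w_2$ when $w_2'$ was sent. The same argument gives
$$\tfrac12\mathsf E[\tau\mid w_1=w_1',\,w_2\ne w_2']\ge g(L_2)-2.$$
Substituting both bounds in (13) proves Theorem 2. ∎

## V. Achievability scheme: Proof of Theorems 3 and 1

The scheme first sends the messages and then confirms them, as in [15]. Its last stage is the NACK and retransmission device of [2], and its acceptance regions have the shape used in [1]. The new element is the confirmation stage, in which the terminals steer their statistics into these regions.

### A. Operation of the scheme

Let $n_0=\lfloor n/8\rfloor$ and $\rho=2\sqrt{(\ln M)/n_0}$, and assume $\rho\le1/2$. There are unit vectors $a_1,\dots,a_M\in\mathbb R^{n_0}$ with pairwise inner products at most $\rho$. Indeed, for normalized random sign vectors, each pair violates this bound with probability at most $e^{-n_0\rho^2/2}=M^{-2}$. Minimum distance decoding of the codewords $\sqrt A\,a_w$ fails with probability at most $Me^{-A/8}$.

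The remaining parameters are:

- distinct points $c_m$, one for each message pair;
- weights $\alpha_1,\dots,\alpha_K>0$ with $\sum_k\alpha_k^2=1$;
- a tolerance $b\ge0$.

Write $d_{mm'}=\|c_m-c_{m'}\|$ and $u_{mm'}=(c_m-c_{m'})/d_{mm'}$.

**1. Transmission.** Terminal $i$ sends $\sqrt{A_0}\,a_{w_i}$ with $A_0=8\ln(Mn^3)$. Each terminal decodes and then holds a tentative pair, made of its own message and its estimate of the other. Each estimate is wrong with probability at most $n^{-3}$.

**2. Confirmation.** There are $K$ turns. Terminal 1 sends at odd turns and terminal 2 at even turns. At turn $k$, a sender holding the pair $m$ transmits
$$\mathbf X_k=\alpha_kc_m+\delta_k,$$
where the correction $\delta_k$ is specified later. The other terminal receives $\mathbf Y_k=\mathbf X_k+\mathbf N_k$. Each terminal forms a *tally* of everything it sent and received:
$$T_1=\sum_{k\text{ odd}}\alpha_k\mathbf X_k+\sum_{k\text{ even}}\alpha_k\mathbf Y_k,\qquad T_2=\sum_{k\text{ odd}}\alpha_k\mathbf Y_k+\sum_{k\text{ even}}\alpha_k\mathbf X_k.$$
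Terminal $i$ *accepts* its pair $m$ if
$$\langle T_i-c_m,u_{mm'}\rangle\ge-b\quad\text{for all }m'\ne m.\tag{14}$$
The choice $b=0$ corresponds to NACK bands of full width.

**3. Retransmission.** Let $A_1=8(3nS+\ln M)$. In one channel use, each terminal sends $0$ if it accepts and the pulse $\sqrt{A_1}$ otherwise. Pulses are detected with the threshold $\sqrt{A_1}/2$. A terminal that sent or detected a pulse transmits $\sqrt{A_1}\,a_{w_i}$ and decodes the other message afresh. Any other terminal stays silent and keeps its tentative estimate.

Stages 1 and 3 take $2n_0+1$ channel uses and never more than $O(n)$ energy. If both terminals accept with probability $1-O(n^{-3})$, these two stages cost each terminal expected energy $A_0+o(1)$.

### B. Probability of error analysis

Whatever corrections are used, the difference
$$T_2-T_1=\sum_k(-1)^{k+1}\alpha_k\mathbf N_k$$
is a standard Gaussian vector. Suppose terminal 1 accepts $m$ and terminal 2 accepts $m'\ne m$. Adding their two inequalities (14) gives
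$$\langle T_1-T_2,u_{mm'}\rangle\ge d_{mm'}-2b.$$
If $d_{mm'}^2\ge2\Lambda$, the Chernoff bound with parameter $\sqrt{2\Lambda}$ limits the probability of this event to $e^{-\Lambda+2b\sqrt{2\Lambda}}$.

Given the messages, at most $M$ combinations of tentative pairs can occur. A pulse or a retransmitted codeword is misread with probability at most $4e^{-3nS}$. Therefore
$$\mathsf P_{12}\le4e^{-3nS}+M\exp\big(-\Lambda+2b\sqrt{2\Lambda}\big)\tag{15}$$
whenever $d_{mm'}^2\ge2\Lambda$ for all pairs with $w_1\ne w_1'$. The same bound holds for $\mathsf P_{21}$ using the pairs with $w_2\ne w_2'$, and for $\mathsf P_e$ using all pairs $m\ne m'$.

It remains to make both terminals accept with high probability while spending little energy.

### C. A scalar steering problem

Let $K=2\lceil2\log_2n\rceil$. For $\theta$ in the interval $I=\big[\frac{S_1}{2S},1-\frac{S_2}{2S}\big]$, put
$$\alpha_{2j-1}^2=\frac{\theta\,2^{-j}}{1-2^{-K/2}},\qquad \alpha_{2j}^2=\frac{(1-\theta)2^{-j}}{1-2^{-K/2}},\qquad j=1,\dots,K/2.$$
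Thus $\alpha_k=\Theta(2^{-k/4})$ and $\alpha_K=O(1/n)$.

In the scalar problem, each terminal has a real *margin*, initially $0$, and observes only its own. At turn $k$ the sender chooses a number $v_k$. Its margin changes by $v_k$, and the other margin changes by $v_k+\zeta_k$. Here $\zeta_k=\alpha_kZ_k$, the $Z_k$ are independent standard Gaussians, and $\zeta_k=0$ for $k\le0$. The aim is to leave neither margin much below $0$ while keeping $\sum_kv_k$ small.

We use two rules. In both, $\xi$ is the sender's margin just before its turn.

**Rule A.** One terminal is *on duty*, initially terminal 1. A sender on duty chooses $v_k=-\xi$. A sender off duty chooses $v_k=0$ if $\xi\ge0$. If instead $\xi<0$, it chooses $v_k=-\xi$, takes over the duty, and notifies the other terminal.

**Rule B.** This rule uses no notifications and is needed in Section VI. Fix an integer $J\ge0$ and a number $\ell\ge1$. Set
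$$(\gamma_k,\beta_k)=\begin{cases}(\sqrt J,\ 0),&k\le J,\\ (0,\ \sqrt{2(\ell+k)}),&k>J,\end{cases}\qquad b_k=\sum_{1\le j\le k}\alpha_j\beta_j.$$
The sender chooses $v_k=\max\{-b_{k-1}-\xi,\ -\alpha_k\gamma_k\}$.

With each rule we associate three quantities, where $C_0$ is a sufficiently large constant:

| Rule | Excess drift $\eta$ | Steering cost $q$ | Tolerance $b$ |
|---|---|---|---|
| A | $1/n$ | $\ln n$ | $n^{-1/2}$ |
| B | $2^{-J/4}$ | $J^2+e^{-\ell}$ | $C_02^{-J/4}\sqrt{\ell+J}$ |

**Lemma 3.** *Let $\Upsilon=3\sqrt{\ln n}$. For all sufficiently large $n$ (depending on $J$ for Rule B) and all $\theta\in I$, both rules have the following properties. The implied constants do not depend on $J$ or $\ell$.*

*(a) $\sum_k\mathsf Ev_k\le1/\sqrt{2\pi}+O(\eta)$.*

*(b) $\sum_k\mathsf Ev_k^2/\alpha_k^2=O(q)$. Rule A makes $O(1)$ notifications on average.*

*(c) If $\max_k|Z_k|\le\Upsilon$, then both final margins are at least $-b$, and $|v_k|\le\alpha_k\ln n$ for every $k$.*

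*(d) Each $\mathsf Ev_k$ is continuous in $\theta$.*

*Proof.* Let $\mu$ be the smaller final margin. Each final margin is $\sum_kv_k$ plus zero-mean noise, and the difference of the two is standard Gaussian. Hence
$$\sum_k\mathsf Ev_k=\mathsf E\mu+\tfrac12\mathsf E|Z|=\mathsf E\mu+\frac1{\sqrt{2\pi}}.\tag{16}$$
Under both rules, $v_1=0$.

*Rule A.* After its turn, a sender has a nonnegative margin, and that margin is $0$ if the sender is on duty. If a sender is on duty at the start of turn $k\ge2$, it had margin $0$ after turn $k-2$, and $v_{k-1}=0$. It therefore chooses $v_k=-\zeta_{k-1}$. A sender off duty chooses $v_k\ge0$, so $v_k\ge-|\zeta_{k-1}|$ in every case.

It follows that the sender at turn $k$ has margin at least $-r_k$, where $r_k=|\zeta_{k-1}|+|\zeta_{k-2}|$. Consequently
$$|v_k|\le r_k,\qquad -r_{K+1}\le\mu\le|\zeta_K|.\tag{17}$$
The upper bound on $\mu$ holds because the terminal that ends on duty has margin $0$ or $\zeta_K$. Equations (16) and (17) give (a), (c) and the first part of (b).

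If a notification occurs at turn $k$, the two margins just before it are $0$ and a number in $[-r_k,0)$. Thus $\big|\sum_{j<k}(-1)^j\zeta_j\big|\le r_k$. For $k\ge4$, condition on all $\zeta_j$ with $j\ge2$. This fixes $r_k$, and $\zeta_1$ has a bounded density, so the event has probability $O(\mathsf Er_k)=O(\alpha_k)$. Summing over $k$ completes (b).

For fixed $\theta$, an off-duty sender almost surely has a nonzero margin, because that margin contains the fresh term $\zeta_{k-1}$. The sequence of duties is therefore almost surely constant in a neighborhood of $\theta$. Dominated convergence, using (17), gives (d).

*Rule B.* After turn $k$, the sender's margin is at least $-b_{k-1}$. Before turn $k\ge2$, the sender's margin is therefore at least $-b_{k-3}-\alpha_{k-1}\gamma_{k-1}+\zeta_{k-1}$. Hence
$$-\alpha_k\gamma_k\le v_k\le\alpha_{k-1}\big(\gamma_{k-1}-\beta_{k-1}-Z_{k-1}\big)_+.\tag{18}$$
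For $x\ge0$, both $\mathsf E(Z-x)_+$ and $\mathsf E(Z-x)_+^2$ are at most $e^{-x^2/2}$. So $\mathsf Ev_k^2/\alpha_k^2$ is $O(J)$ for $2\le k\le J+1$, and is $O(e^{-\ell-k})$ for larger $k$. This proves (b).

When $K>J$, we have $\mu\ge-b_K-|\zeta_K|$, with $b_K=O(2^{-J/4}\sqrt{\ell+J})$. Together with (18), this proves (c).

At turn $k$, either the sender's margin is set to $-b_{k-1}\le0$, or neither margin rises by more than $\alpha_k(Z_k-\gamma_k)_+$. Thus $\mu\le\sum_k\alpha_k(Z_k-\gamma_k)_+$. The mean of this sum is $O(e^{-J/2}+2^{-J/4})=O(\eta)$, so (16) gives (a). Finally, $v_k$ is continuous in $\theta$ for every noise realization, and (18) gives (d) by dominated convergence. ∎

### D. Steering the tallies and meeting the power constraints

Assume $2\le M\le n^{3/4}$, and let $\Lambda_1\ge\Lambda_2$ both be of order $n$. Take $M_1+M$ orthonormal vectors $e_{w_1}$ and $e_m$, and put
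$$c_m=\sqrt{\Lambda_1-\Lambda_2}\;e_{w_1}+\sqrt{\Lambda_2}\;e_m-\bar c,$$
where $\bar c$ is chosen so that $\sum_mc_m=0$. For $m\ne m'$, the half squared distance $d_{mm'}^2/2$ is $\Lambda_1$ if $w_1\ne w_1'$, and $\Lambda_2$ otherwise.

A terminal holding $m$ runs one copy of the chosen rule for each rival $m'\ne m$. If $T^{(k)}$ is its tally after $k$ turns, its margin against $m'$ is
$$\Big\langle T^{(k)}-\Big(\sum_{j\le k}\alpha_j^2\Big)c_m,\ u_{mm'}\Big\rangle.$$
It clips each resulting number $v_k(m')$ to $[-\alpha_k\ln n,\alpha_k\ln n]$, and uses the correction
$$\delta_k=-\frac1{\alpha_k\sqrt{\Lambda_2}}\sum_{m'\ne m}d_{mm'}\,v_k(m')\,e_{m'}.$$
This choice gives
$$\alpha_k\langle\delta_k,u_{mm'}\rangle=v_k(m'),\qquad \|\delta_k\|^2\le\frac{2\Lambda_1}{\Lambda_2}\sum_{m'\ne m}\frac{v_k(m')^2}{\alpha_k^2}.\tag{19}$$

Under Rule A, each turn has $M$ extra channel uses that do not enter the tallies. A notification about $m'$ is the amplitude $3\Upsilon$ in slot $m'$, detected with the threshold $3\Upsilon/2$. Stage 2 thus takes at most $3KM=o(n)$ channel uses, and the whole scheme fits in the block. Because of the clipping, the energy of Stage 2 is always $O(n+M\ln^3n)=O(n)$.

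**Acceptance.** Let $m$ be the true pair. Let $\mathcal T$ be the event that both tentative pairs equal $m$, and that every $\langle\mathbf N_k,u_{mm'}\rangle$ and every noise sample in a notification slot has absolute value at most $\Upsilon$. Then
$$\mathsf P(\mathcal T^c)\le2n^{-3}+4KMn^{-9/2}=O(n^{-3}).$$
On $\mathcal T$, induction on $k$ with (19) and Lemma 3(c) shows that no clipping occurs. It also shows that the margins against each $m'$ follow the scalar problem with $Z_k=\langle\mathbf N_k,u_{mm'}\rangle$. Both terminals therefore accept on $\mathcal T$.

**Expected energy.** Since $c_m=\frac1M\sum_{m'\ne m}d_{mm'}u_{mm'}$, (19) implies
$$\|\mathbf X_k\|^2=\alpha_k^2\|c_m\|^2+\frac2M\sum_{m'\ne m}d_{mm'}v_k(m')+\|\delta_k\|^2.\tag{20}$$
Define a terminal's *ideal energy* by summing (20) over its turns and adding its notification energy, with all quantities taken from the exact scalar processes. It equals the actual Stage 2 energy on $\mathcal T$. By (17) and (18), its second moment is $O(n^2)$. Cauchy–Schwarz then shows that the means of the ideal and actual energies differ by $o(1)$.

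All the scalar processes have the same law. Put
$$D_1=\frac1M\sum_m\|c_m\|^2=\omega_1\Lambda_1+\omega_2\Lambda_2,$$
$$D_2=\frac2{M^2}\sum_{m\ne m'}d_{mm'}=2\omega_1\sqrt{2\Lambda_1}+2\omega_2\sqrt{2\Lambda_2}.$$
By (19), (20) and Lemma 3(b), terminal $i$ uses expected energy at most $F_i(\theta)+O(Mq+\ln n)$ over the whole block, where
$$F_1=\theta D_1+D_2\sum_{k\text{ odd}}\mathsf Ev_k,\qquad F_2=(1-\theta)D_1+D_2\sum_{k\text{ even}}\mathsf Ev_k.$$
By Lemma 3(a),
$$F_1+F_2\le\omega_1g(\Lambda_1)+\omega_2g(\Lambda_2)+O(\eta\sqrt n).$$

**Dividing the energy.** Cauchy–Schwarz and Lemma 3(b) give $\sum_k\mathsf E|v_k|=O(\sqrt q)$. Hence
$$S_2F_1-S_1F_2=D_1(S\theta-S_1)+o(n).$$
The left side changes sign on $I$, and it is continuous by Lemma 3(d). Choose $\theta$ at which it vanishes, so that $F_i=(S_i/S)(F_1+F_2)$. Both constraints (2) then hold provided
$$\omega_1g(\Lambda_1)+\omega_2g(\Lambda_2)+C_1\big(\eta\sqrt n+Mq+\ln n\big)\le nS,\tag{21}$$
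for a suitable constant $C_1$.

### E. Completion of the proofs

*Proof of Theorem 3.* Since $\omega_1\ge1/2$, condition (7) implies $L_1\le2nS$. Use Rule A with $\Lambda_i=L_i+\ln n$. For large $C$, (7) implies (21). Because $b\sqrt{\Lambda_i}=O(1)$, the bound (15) is
$$4e^{-3nS}+O(M/n)\,e^{-L_i}\le e^{-L_i}$$
in each direction, for large $n$. The bound $O(n)$ on the energy was shown for each stage. ∎

*Proof of Theorem 1 and Corollary 1.* Label the terminals so that $M_1\ge2$, and take $L_1=L_2=L$. Note that $\max\{\mathsf P_{12},\mathsf P_{21}\}\le\mathsf P_e\le\mathsf P_{12}+\mathsf P_{21}$. By Theorem 2, a code with $\mathsf P_e\le e^{-L}$ and $L\ge5$ must satisfy
$$g(L)\le nE_M+4.\tag{22}$$
By Theorem 3, $\mathsf P_e\le2e^{-L}$ is attainable with $g(L)=nE_M-O(\ln n)$. Since $g^{-1}(x)=x-2\sqrt{x/\pi}+O(1)$, both bounds give (4). ∎

## VI. How many messages can be sent at this reliability

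We now let $M_1$ and $M_2$ depend on $n$, and study the *deficit*
$$\Gamma_n=nE_M+\ln\mathsf P_e^*.$$

**Theorem 4.** *Fix $S_1,S_2>0$, and consider the one-way or two-way channel under the EXP constraints. There are constants $c_0,c_1,c_2>0$ such that, for all sufficiently large $n$ and all $M_1,M_2$ with $2\le M\le e^{c_0n}$,*
$$c_1\sqrt{n\ell}\le\Gamma_n\le c_2\sqrt{n\ell},\qquad \ell=\ln\Big(e+\frac M{\sqrt n}\Big).\tag{23}$$
*If $M=o(\sqrt n)$, then $\Gamma_n=2\sqrt{nE_M/\pi}+o(\sqrt n)$.*

The scheme suggests why the transition occurs at $\sqrt n$. Steering against one rival costs energy of order one, so a budget of order $\sqrt n$ covers about $\sqrt n$ rivals. The others must be handled by a larger tolerance $b$. The lower bound shows that no code does better in order of magnitude.

### A. Upper bound on the deficit

First let $M\le n^{3/4}$. Use Rule B with the $\ell$ of (23), and choose $\Lambda_1=\Lambda_2$ to give equality in (21). Inverting $g$ and applying (15),
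$$\Gamma_n\le2\sqrt{nE_M/\pi}+O\Big(2^{-J/4}\sqrt{n(\ell+J)}+M(J^2+e^{-\ell})+\ln n\Big).\tag{24}$$
Since $Me^{-\ell}\le\sqrt n$, the choice $J=0$ gives $\Gamma_n=O(\sqrt{n\ell})$. If $M=o(\sqrt n)$, divide the remainder in (24) by $\sqrt n$, let $n\to\infty$, and then let $J\to\infty$. This gives $\Gamma_n\le2\sqrt{nE_M/\pi}+o(\sqrt n)$.

Now let $n^{3/4}<M\le e^{c_0n}$, so that $\ell\ge\frac13\ln M$. Use the scheme of Section V-A with no corrections and with
$$K=2,\quad \alpha_i^2=S_i/S,\quad c_m=\sqrt\Lambda\,a_m,\quad b=\sqrt{2\ln(Mn^3)},\quad \Lambda=nS-C_2\ln M.$$
It takes $4n_0+1\le n$ channel uses. By a union bound, both terminals accept with probability $1-O(n^{-3})$. Since $A_0\le40\ln M$, a large constant $C_2$ ensures (2). Then choose $c_0\le S$ small enough that $\rho\le1/2$ and $\Lambda\ge nS/2$.

All half squared distances are at least $(1-\rho)\Lambda$. So (15) gives $-\ln\mathsf P_e\ge nS-O(\sqrt{n\ln M})$. As $nE_M-nS=O(n^{1/4})$, we again have $\Gamma_n=O(\sqrt{n\ell})$.

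### B. Lower bound on the deficit

Inequality (22) holds for every $M\ge2$. It shows that $\mathsf P_e^*>0$ and that
$$\Gamma_n\ge2\sqrt{nE_M/\pi}-O(1).$$
This completes the case $M=o(\sqrt n)$, and it proves the lower bound in (23) when $\ell$ is bounded. We may thus assume that $\ell$ exceeds a large constant.

Consider a code with $\mathsf P_e=e^{-L}$, and put $\Gamma=nE_M-L$. Since $c_0\le S$, we have $\ell\le2nS$ for large $n$, so the claim is immediate if $L\le nS/2$. Otherwise (22) gives $nS/2<L\le nE_M\le2nS$. Put $L_0=L-\ln L$.

We adapt the list argument of the Elias bound [16] to interactive codes. The list consists of the executions that share a label $\nu$.

**1. Most executions with a given label are far apart.** Fix $\lambda\in[0,1/2]$. Let $\mathcal C_m$ be the set of $\nu$ for which both terminals decide correctly in $(m,\nu)$. For $m\ne m'$ and $\nu\in\mathcal C_m\cap\mathcal C_{m'}$, the splice of Lemma 1 has messages $(w_1,w_2')$ and decisions $(w_1',w_2)$, so it is an error. Messages and decisions together determine $(m,m')$, so these error events are disjoint. By (8) and the arithmetic–geometric mean inequality,
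$$\begin{aligned}e^{-L}&\ge\frac1M\sum_{m\ne m'}\int_{\mathcal C_m\cap\mathcal C_{m'}}p_{mm'}\,d\nu\\&\ge\frac1M\sum_{m\ne m'}\int_{\mathcal C_m\cap\mathcal C_{m'}}\sqrt{p_mp_{m'}}\;e^{-(1-\lambda)\|\Delta\|^2/2}\,d\nu.\end{aligned}\tag{25}$$

Discard $(m,\nu)$ if $\nu\notin\mathcal C_m$. Discard it also if some $m'\ne m$ satisfies
$$\nu\in\mathcal C_{m'},\qquad p_{m'}(\nu)\ge p_m(\nu),\qquad (1-\lambda)\|\Delta\|^2/2<L_0.$$
The first step removes probability $e^{-L}\le1/L$. By (25), the second removes at most $e^{L_0-L}=1/L$ more. The event $\mathcal K_\lambda$ that the actual execution is kept thus has probability at least $1-2/L$.

Any two kept executions with the same label satisfy $\|\Delta\|^2/2\ge(1+\lambda)L_0$.

**2. Few kept executions have low energy.** Suppose $r$ vectors have pairwise half squared distances at least $\Lambda$. Summing over pairs gives $r\sum\|x\|^2\ge r(r-1)\Lambda$, that is, $\sum(\Lambda-\|x\|^2)\le\Lambda$.

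Take $\Lambda=(1+\lambda)L_0$. For each $\nu$, apply this inequality to the kept executions of energy below $\Lambda$, and integrate against $\phi(\nu)/M$. Writing $X$ and $N$ for the actual input and noise vectors, we obtain
$$\mathsf E\Big[\big((1+\lambda)L_0-\|X\|^2\big)_+\,e^{-\lambda\langle N,X\rangle-\lambda^2\|X\|^2/2};\ \mathcal K_\lambda\Big]\le\frac{(1+\lambda)L_0}{M}.\tag{26}$$
The exponential factor is the ratio $\phi(\nu)/p_m(\nu)$.

**3. Two choices of $\lambda$.** At $\lambda=0$, (26) gives $\mathsf E(L_0-\|X\|^2)_+\le L/M+2$. Since $\mathsf E\|X\|^2\le nS$ and $nS-L+L/M=(1-1/M)\Gamma$,
$$\mathsf E\big(\|X\|^2-L_0\big)_+\le\Gamma+\ln L+2.\tag{27}$$

Now take $\lambda=\sqrt{\ell/(8nS)}\le1/2$. We claim that
$$\mathsf P\big(\|X\|^2>(1+\lambda/2)L_0\big)>\tfrac14.\tag{28}$$
Suppose not. Each input depends only on the messages and earlier noise, so $\mathsf E\langle N,X\rangle^2=\mathsf E\|X\|^2\le nS$. By Chebyshev's inequality, $\langle N,X\rangle\le2\sqrt{nS}$ with probability at least $3/4$. Also $\mathsf P(\mathcal K_\lambda)\ge3/4$.

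Hence, with probability at least $1/4$, both of these events occur and $\|X\|^2\le(1+\lambda/2)L_0\le\frac52nS$. Restricting (26) to this event gives
$$\frac14\cdot\frac{\lambda L_0}{2}\,e^{-\sqrt{\ell/2}-5\ell/32}\le\frac{3L_0}{2M}.$$
Since $M=(e^\ell-e)\sqrt n$, this says
$$e^\ell-e\le12\sqrt{8S/\ell}\;e^{\sqrt{\ell/2}+5\ell/32}.$$
That is false once $\ell$ exceeds a constant depending on $S$, which proves (28).

Combining (27) and (28),
$$\Gamma\ge\frac{\lambda L_0}{8}-\ln L-2\ge c_1\sqrt{n\ell}$$
for large $n$. The code was arbitrary, so Theorem 4 follows. ∎

Table I collects the results. In particular, within the range $M\le e^{c_0n}$, the deficit is $O(\sqrt n)$ if and only if $M=O(\sqrt n)$. It is $o(n)$ if and only if $\ln M=o(n)$.

**Table I. Deficit of optimal one-way and two-way codes**

| Number of messages or message pairs | $\Gamma_n$ |
|---|---|
| $M$ fixed | $2\sqrt{nE_M/\pi}+O(\ln n)$ |
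| $M=o(\sqrt n)$ | $2\sqrt{nE_M/\pi}+o(\sqrt n)$ |
| $M=\Theta(\sqrt n)$ | of order $\sqrt n$ |
| $M\sim n^\gamma$, fixed $\gamma>1/2$ | of order $\sqrt{n\ln n}$ |
| $\ln M\sim nR$, fixed $0<R<c_0$ | of order $n\sqrt R$ |

## VII. Numerical evaluation

For one bit and $\mathsf P_e=e^{-L}$, the exponent alone suggests a total energy $n(S_1+S_2)=L/2$. Theorem 2 requires at least $(g(L)-2)/2$, for every block length and every division of the energy between the terminals. Table II shows that the difference is about 15% over a wide range of error probabilities. The third column is a lower bound; we have not evaluated the constants of the scheme at these block lengths.

**Table II. Total normalized energy for one bit**

| $\mathsf P_e$ | Suggested by the exponent | Lower bound of Theorem 2 | Excess |
|---|---|---|---|
| $10^{-3}$ | 3.45 | 3.94 | 14% |
| $10^{-6}$ | 6.91 | 8.00 | 16% |
| $10^{-9}$ | 10.36 | 11.93 | 15% |
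| $10^{-12}$ | 13.82 | 15.78 | 14% |

## VIII. Conclusions

Under EXP constraints on both links and for a fixed number of messages, the least probability of error of the one-way and two-way AWGN channels exceeds $e^{-nE_M}$ by the factor $\exp(2\sqrt{nE_M/\pi})$, up to polynomial factors. Both the exponent and this correction depend on the links only through $S_1+S_2$. NACK bands of nearly full width attain this performance when the terminals steer their tallies into the acceptance regions. The correction changes order once the number of messages grows faster than $\sqrt n$.

Three questions remain open here. The first is the third-order term in (4), where our bounds differ by $O(\ln n)$. The second is the leading coefficient of the deficit when $M$ is of order $\sqrt n$ or larger. The third is the second-order behavior when one terminal has an AS constraint and the other an EXP constraint.

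## References

[1] K. Palacio-Baus and N. Devroye, "Achievable error exponents of one-way and two-way AWGN channels," arXiv:1901.06441, 2019.

[2] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1223–1236, 2011.

[3] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[4] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[5] Y. Xiang and Y.-H. Kim, "Gaussian channel with noisy feedback and peak energy constraint," arXiv:1108.3571, 2011.

[6] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," arXiv:1509.03085, 2015.

[7] H. Nam, J. Jang, V. Tripathi, and D. J. Love, "KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels," arXiv:2609.32118, 2026.

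[8] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[9] L. V. Truong, S. L. Fong, and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," arXiv:1512.05088, 2015.

[10] J. Östman, "Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes," arXiv:2612.04737, 2026.

[11] A. Wald, *Sequential Analysis*. New York: Wiley, 1947.

[12] W. Hoeffding, "Lower bounds for the expected sample size and the average risk of a sequential procedure," *Ann. Math. Statist.*, vol. 31, 1960.

[13] V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, "Multihypothesis sequential probability ratio tests—Part II: Accurate asymptotic expansions for the expected sample size," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

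[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, 2004.

[15] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[16] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. II," *Inf. Control*, vol. 10, 1967.
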